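# A One-Inequality Proof of the MCP Error Bound in 1-Bit Compressive Sensing under Null Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract:** In 1-bit compressive sensing, a sparse signal must be recovered from signs corrupted by noise and flips. Jia and Zhu bounded the error of the global minimizers of least squares with the minimax concave penalty (MCP), assuming null consistency and a positive restricted invertibility factor. We prove their theorem under the same two hypotheses, with one misplaced constant corrected. The proof eliminates the noise at the outset and evaluates the resulting inequality at the error vector and along the coordinate axes. It needs no auxiliary lemma, subdifferential, or concentration estimate, and it condenses the argument of Zhang and Zhang for the linear model. Separately, we show that null consistency holds with high probability for $n$ Gaussian 1-bit measurements in dimension $p$, provided that $n$ and the penalty level exceed suitable multiples of $\log p$ and $\sqrt{\log p/n}$, respectively.

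**Keywords:** 1-bit compressive sensing; minimax concave penalty; null consistency; restricted invertibility factor

**MSC:** 62J07; 94A12; 90C26

## 1. Introduction

Storing and transmitting accurate measurements of a large signal is expensive. In 1-bit compressive sensing (CS), only the sign of each linear measurement is kept, so a comparator can serve as the quantizer. The scale of the signal is lost, and some signs may be wrong. The task is to recover the direction of a sparse signal from these data.

Boufounos and Baraniuk [1] introduced the problem. Jacques et al. [2] proposed binary iterative hard thresholding, and Plan and Vershynin [3] gave a convex program that tolerates noise. Building on an observation of Brillinger [4], Refs. [5,6] showed that least squares with a convex constraint or penalty recovers a multiple of the signal. Jia and Zhu [7] replaced the $\ell_1$-penalty of [6] with the minimax concave penalty (MCP) of Zhang [8]. Their main result, Theorem 1 of [7], bounds the error of a global minimizer under a null consistency condition, in terms of a restricted invertibility factor. Other analyses of nonconvex penalties [9,10] concern local solutions under restricted strong convexity or restricted eigenvalue conditions.

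The closest earlier work is that of Zhang and Zhang [11]. They introduced both hypotheses used in [7], extending the cone invertibility factor of [12]. Their Theorem 1 is deterministic and contains the bound proved below, up to column normalization. Its proof is the simplest earlier one known to us. Both [7] and [11] establish three separate estimates: a cone condition for the error, a bound on the correlations of the columns with the residual, and a bound on their correlations with the noise. The last two are then combined by the triangle inequality.

In this paper, we condense that argument. Adding the optimality inequality to the null consistency inequality, for an arbitrary test vector, cancels the noise. Two substitutions in the sum finish the proof, and neither correlation is estimated on its own. What we claim for this bound is the shorter derivation. The theorem is proved under the hypotheses of [7], with one necessary correction: a constant $C_0$ printed there in a denominator belongs in the numerator.

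Section 2 fixes the model and notation. Section 3.1 contains the whole proof and its extension to subadditive penalties. Section 3.2, which that proof does not use, verifies null consistency for Gaussian measurements when the sample size and penalty level are large enough. Section 4 examines the constants through two examples, and Section 5 concludes.

## 2. Preliminaries

As in [6,7], the measurements are

$$
y=c\odot\operatorname{sign}(Ax^*+b)\in\{-1,1\}^n. \tag{1}
$$

The rows of $A\in\mathbb R^{n\times p}$ are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite, and $b\sim\mathcal N(0,\epsilon^2I_n)$. The entries of $c$ are i.i.d. signs with $\mathbb P(c_i=1)=\eta\ne1/2$, and $\odot$ is the entrywise product. The objects $A$, $b$, and $c$ are independent. The signal $x^*$ has support $S$ of size $k$, and its scale is fixed by $x^{*\top}\Sigma x^*=1$. Put

$$
\alpha=(2\eta-1)\sqrt{\frac{2}{\pi(1+\epsilon^2)}},\qquad \tilde x=\alpha x^*,\qquad \Delta=y-A\tilde x,\qquad G=\frac{A^\top A}{n}.
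$$

Thus, $y=A\tilde x+\Delta$, and we call $\Delta$ the noise.

For $T\subseteq[p]=\{1,\dots,p\}$, we write $\bar T$ for its complement, $u_T$ for the corresponding subvector of $u$, and $A_T$ for the corresponding columns of $A$. The coordinate vectors are $e_1,\dots,e_p$.

## 3. The MCP-Regularized Least-Squares Approach

### 3.1. The Error Bound

For $\lambda,\xi>0$, the MCP function is

$$
m_{\lambda,\xi}(t)=\int_0^{|t|}(\lambda-s/\xi)_+\,ds .
$$

Fix $\lambda>0$ and $\xi>1$, and write $m=m_{\lambda,\xi}$ and $\mathcal M(x)=\sum_j m(x_j)$. The function $m$ is even. Since the integrand is nonincreasing and takes values in $[0,\lambda]$, we have:

- (a) $0\le m(t)\le\lambda|t|$;
- (b) $m(s+t)\le m(s)+m(t)$.

The decoder is any global minimizer $\hat x$ of

$$
F(x)=\frac1{2n}\|y-Ax\|_2^2+\mathcal M(x). \tag{2}
$$

**Assumption 1** ($\nu$-null consistency [7,11]). *For a given $\nu\in(0,1)$, the function $h\mapsto\|\Delta/\nu-Ah\|_2^2/(2n)+\mathcal M(h)$ attains its minimum at $h=0$. Equivalently, after expanding the square,*

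$$
\frac1n\langle\Delta,Ah\rangle\le\frac\nu2\,h^\top Gh+\nu\mathcal M(h)\qquad\text{for all }h\in\mathbb R^p. \tag{3}
$$

In [7], this condition is phrased for a linear model and then applied to the noise $\Delta$, as here; see inequality (6) and the proof of Theorem 2 in that paper.

**Definition 1** ([7,11]). *For $\zeta>0$, the restricted invertibility factor is*

$$
\mathrm{RIF}_2(\zeta,S)=\inf\left\{\frac{\sqrt k\,\|Gu\|_\infty}{\|u\|_2}\;:\;u\ne0,\ \ \mathcal M(u_{\bar S})\le\zeta\mathcal M(u_S)\right\}.
$$

**Theorem 1.** *Let $\nu\in(0,1)$, $\zeta=(1+\nu)/(1-\nu)$, and $0<C_0<\infty$. For every realization of (1) in which Assumption 1 holds and $C_0\ge1/\mathrm{RIF}_2(\zeta,S)$, every global minimizer $\hat x$ of (2) satisfies*

$$
\|\hat x/\alpha-x^*\|_2\le\frac{(1+\nu)\,C_0\,\lambda\sqrt k}{|\alpha|}. \tag{4}
$$

*In particular, for the choice $\lambda=2(1+|\alpha|C_3)\sqrt{\log p/(C_1n)}$ made in [7], with any constants $C_1,C_3>0$,*

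$$
\|\hat x/\alpha-x^*\|_2\le\frac{4C_0(1+|\alpha|C_3)}{|\alpha|\sqrt{C_1}}\sqrt{\frac{k\log p}{n}}. \tag{5}
$$

**Proof.** Let $R=\hat x-\tilde x$, so that $y-A\hat x=\Delta-AR$. For any $h\in\mathbb R^p$, the inequality $F(\hat x)\le F(\hat x-h)$ reads

$$
h^\top GR-\frac1n\langle\Delta,Ah\rangle\le\frac12h^\top Gh+\mathcal M(\hat x-h)-\mathcal M(\hat x).
$$

Adding (3) cancels the noise:

$$
h^\top GR\le\frac{1+\nu}2\,h^\top Gh+\nu\mathcal M(h)+\mathcal M(\hat x-h)-\mathcal M(\hat x). \tag{6}
$$

Take $h=R$. By (b) and $\tilde x_{\bar S}=0$, we have $\mathcal M(\tilde x)-\mathcal M(\hat x)\le\mathcal M(R_S)-\mathcal M(R_{\bar S})$, so

$$
0\le\frac{1-\nu}2R^\top GR\le(1+\nu)\mathcal M(R_S)-(1-\nu)\mathcal M(R_{\bar S}).
$$

Definition 1 therefore gives $\|R\|_2\le C_0\sqrt k\,\|GR\|_\infty$.

Now take $h=\pm te_j$ with $t>0$, use (b), and divide by $t$:

$$
|(GR)_j|\le(1+\nu)\left(\frac{G_{jj}\,t}2+\frac{m(t)}t\right). \tag{7}
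$$

By (a), letting $t\to0$ gives $\|GR\|_\infty\le(1+\nu)\lambda$. Since $\hat x/\alpha-x^*=R/\alpha$, this proves (4), and (5) follows from $1+\nu<2$. $\square$

**Remark 1.** Theorem 1 of [7] has the same two hypotheses. It also requires $C_3>\|x^*\|_1$ and $n>(4C_1/C_2)\log p$, where $C_1,C_2$ come from the concentration estimates of [6], and it allows a failure probability $2/p^3+2/p^2$. None of these restrictions is needed above.

The bound printed in [7] has $6/C_0$ where (5) has $4C_0$. Since $C_0$ may be arbitrarily large, the printed form cannot hold (Example 2). The argument in [7] leads to $6/\mathrm{RIF}_2(\zeta,S)\le 6C_0$, and Theorem 2 of that paper does have $C_0$ in the numerator. One could instead keep the printed formula and require $0<C_0\le\mathrm{RIF}_2(\zeta,S)$. Both corrected statements follow from (5) with $C_0=1/\mathrm{RIF}_2(\zeta,S)$.

The same proof covers other penalties.

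**Theorem 2.** *Replace $m$ in (2), Assumption 1, and Definition 1 by any even subadditive function $\rho:\mathbb R\to[0,\infty)$ with $\rho(0)=0$. Let $D\ge\max_jG_{jj}$. Under the hypotheses of Theorem 1, the bound (4) holds with $\lambda$ replaced by*

$$
\lambda_D=\inf_{t>0}\left\{\frac{Dt}2+\frac{\rho(t)}t\right\}.
$$

**Proof.** Up to (7), only the stated properties of the penalty were used. Take the infimum over $t$ in (7). $\square$

**Remark 2.** Under the column normalization $G_{jj}=1$ of [11], this is the $\ell_2$ bound in Theorem 1 of [11] and Theorem 2 of [7]. If $\rho(t)\le\lambda|t|$, as for SCAD and capped-$\ell_1$, then $\lambda_D\le\lambda$ for every $D$.

Table 1 compares the three proofs.

**Table 1.** Steps used to prove the error bound.

| Step | Jia and Zhu [7] | Zhang and Zhang [11] | This paper |
|---|---|---|---|
| Cone condition for $R$ | Separate lemma | Separate lemma | $h=R$ in (6) |
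| Bound on $A^\top(y-A\hat x)$ | KKT condition and subgradient bound | Coordinate perturbation lemma | Not needed |
| Bound on $A^\top\Delta$ | Concentration lemma from [6] | The same lemma, for the null problem | Not needed |
| Bound on $GR$ | Sum of the preceding two bounds | Sum of the preceding two bounds | $h=\pm te_j$ in (6) |

### 3.2. Verification of Assumption 1

Probability is needed only if one wishes to verify the hypotheses of Theorem 1. We do this for null consistency, which is assumed in [7]. The verification for MCP in [11] concerns a fixed design and uses an upper eigenvalue condition, whereas here $\Delta$ depends on $A$.

We first reduce to the $\ell_0$-penalty. The underlying fact, that a sufficiently concave MCP is an exact relaxation of that penalty, is due to Soubies, Blanc-Féraud, and Aubert [13]; see She [14] for a related statistical use of the two penalties. Let $\Pi_T$ be the orthogonal projection onto the column span of $A_T$.

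**Lemma 1.** *Let $d\ge\max\{1/\xi,\max_jG_{jj}\}$. If $\|\Pi_T\Delta\|_2^2\le n\nu^2\lambda^2|T|/d$ for every $T\subseteq[p]$, then Assumption 1 holds.*

**Proof.** Since $m_{\lambda,1/d}\le m$, it suffices to show that

$$
H(h)=\frac12h^\top Gh-\frac{\langle\Delta,Ah\rangle}{n\nu}+\sum_jm_{\lambda,1/d}(h_j)
$$

is nonnegative. As $G_{jj}\le d$, the function $H$ is concave in $h_j$ on each of $[-\lambda/d,0]$ and $[0,\lambda/d]$. Moving one coordinate at a time to an endpoint, without increasing $H$, we may assume that every nonzero coordinate has modulus at least $\lambda/d$. Each such coordinate has penalty $\lambda^2/(2d)$. With $T=\operatorname{supp}(h)$, completing the square gives

$$
H(h)=\frac{\|Ah-\Pi_T\Delta/\nu\|_2^2}{2n}-\frac{\|\Pi_T\Delta\|_2^2}{2n\nu^2}+\frac{\lambda^2|T|}{2d}\ge0.\qquad\square
$$

We also use Bernstein's inequality ([15], Corollary 2.8.3). If $Z_1,\dots,Z_n$ are independent and centered, with $\mathbb E e^{|Z_i|/L}\le2$, then for an absolute constant $c_0>0$,

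$$
\mathbb P\Big(\Big|\frac1n\sum_iZ_i\Big|>s\Big)\le2e^{-c_0ns^2/L^2},\qquad 0<s\le L. \tag{8}
$$

**Theorem 3.** *There is an absolute constant $K$ with the following property. In model (1), let $p\ge2$, $\nu\in(0,1)$, and $\sigma^2=\max\{1,\max_j\Sigma_{jj}\}$. If*

$$
n\ge K\log p\qquad\text{and}\qquad\lambda\ge\frac{K\sigma}{\nu}\sqrt{\frac{\log p}n},
$$

*then Assumption 1 holds for MCP with probability at least $1-2/p^3-2/p^2$.*

**Proof.** Let $a=Ax^*\sim\mathcal N(0,I_n)$. Since $\mathbb E[a_i\mid a_i+b_i]=(a_i+b_i)/(1+\epsilon^2)$, we have $\mathbb E[y_ia_i]=\alpha$. Hence, the variables

$$
\Delta_ia_i,\qquad a_i^2-1,\qquad A_{ij}^2/\Sigma_{jj}-1\quad(j\in[p])
$$

are centered. Each is bounded in modulus by $1+2z^2$ for some standard normal $z$, so (8) applies with $L=10$. Put $K_0=20/\sqrt{c_0}$, $K=4K_0^2+80$, and $s=K_0\sqrt{\log p/n}\le1/2$. Each of the $p+2$ averages over $i$ exceeds $s$ in modulus with probability at most $2p^{-4}\le p^{-3}$. Outside an event of probability $(p+2)/p^3$, it follows that

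$$
\frac{\langle\Delta,a\rangle^2}{\|a\|_2^2}\le2K_0^2\log p,\qquad\max_jG_{jj}\le2\sigma^2. \tag{9}
$$

Next, separate the signal direction as in [5], writing $A=a(\Sigma x^*)^\top+W$. The rows of $W$ are i.i.d. centered Gaussian vectors uncorrelated with $a$, so $W$ is independent of $(a,y)$. Let $Q$ project orthogonally onto $a^\perp$, and let $P_T$ project orthogonally onto the column span of $QA_T=QW_T$. This span has dimension at most $|T|$. Conditionally on $(a,y)$, its law is invariant under orthogonal maps of $a^\perp$.

Consequently, $\|P_Ty\|_2$ has the same conditional law as $\|Qy\|_2\|P_Tg\|_2/\|g\|_2$, where $g$ is a standard Gaussian vector in $a^\perp$, independent of $W$. The length of $g$ is independent of its direction, and $\mathbb E\|g\|_2^2=n-1\ge\|Qy\|_2^2/2$. Jensen's inequality, applied to $\|g\|_2^2$, gives

$$
\mathbb E\exp\big(\|P_Ty\|_2^2/8\big)\le\mathbb E\exp\big(\|P_Tg\|_2^2/4\big)\le2^{|T|/2}.
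$$

By Markov's inequality and a union bound,

$$
\|P_Ty\|_2^2\le40|T|\log p\qquad\text{for all nonempty }T\subseteq[p], \tag{10}
$$

except with probability at most $\sum_{r\ge1}p^r2^{r/2}p^{-5r}\le\sum_{r\ge1}p^{-3r}\le p^{-2}$.

The columns of $A_T$ lie in the orthogonal sum of $\mathbb Ra$ and the range of $P_T$. Also, $P_T\Delta=P_Ty$. Thus, (9) and (10) imply, for every nonempty $T$,

$$
\|\Pi_T\Delta\|_2^2\le\frac{\langle\Delta,a\rangle^2}{\|a\|_2^2}+\|P_Ty\|_2^2\le(2K_0^2+40)|T|\log p\le\frac{n\nu^2\lambda^2|T|}{2\sigma^2}.
$$

Lemma 1 applies with $d=2\sigma^2$. The total failure probability is at most $(p+2)/p^3+1/p^2=2/p^3+2/p^2$. $\square$

**Remark 3.** For $n$ and $\lambda$ as in Theorem 3, Assumption 1 can therefore be removed from Theorem 1 at the cost of the failure probability allowed in [7]. The required $\lambda$ does not depend on $\|x^*\|_1$. The condition on $\mathrm{RIF}_2(\zeta,S)$ remains a hypothesis, as it is in [7].

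## 4. Examples

**Example 1** (equality in (4)). Take $n=p=k$, $A=\sqrt n\,I_n$, and $\lambda=1/\sqrt n$. Let $y=\mathbf 1$ be the all-ones vector, and let $\tilde x=(1+\nu)\lambda\mathbf 1$, with $\Sigma$ scaled to normalize $x^*$. Then $G=I_n$, $\mathrm{RIF}_2(\zeta,S)=1$, and $\Delta=-\nu\mathbf 1$.

Since $\xi>1$, we have $t^2/2+m(t)\ge\lambda|t|$ for all $t$. This gives (3), and it also shows that $\hat x=0$ minimizes (2). Hence, $\|\hat x-\tilde x\|_2=(1+\nu)\lambda\sqrt k$. The factor $1+\nu$ cannot be lowered in a bound valid for every realization.

**Example 2** (the position of $C_0$). Let $p\ge3$, so that $\delta=2/p^3+2/p^2<1/2$. Choose $n\ge p$ and then $C_3$ large enough to meet the conditions of both [7] and Theorem 3, with $\lambda$ as in (5). Assumption 1 then holds with probability at least $1-\delta$. Almost surely, $G$ is invertible, so a minimizer exists and $\mathrm{RIF}_2(\zeta,S)>0$.

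If the bound with $6/C_0$ held with failure probability $\delta$, then letting $C_0\to\infty$ would give $\hat x=\tilde x$ with probability at least $1-2\delta>0$. For $j\in S$, this equality forces

$$
\langle Ae_j,y-A\tilde x\rangle/n=m'(\tilde x_j).
$$

For each of the $2^n$ possible values of $y$, this is a nonconstant polynomial equation in the entries of $A$, and so it has probability zero. A correction as in Remark 1 is therefore necessary.

## 5. Conclusions

Under null consistency and a positive restricted invertibility factor, the error bound of Jia and Zhu, with $C_0$ in its correct position, follows from two substitutions in the single inequality (6). The argument applies to every global minimizer, and it extends to nonnegative even subadditive penalties that vanish at zero. For MCP and Gaussian 1-bit measurements, null consistency itself holds with high probability under the conditions on $n$ and $\lambda$ in Theorem 3.
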